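# Recovering a multivariate biased sampling model from the sum of its coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert [*Ann. Statist.* **28** (2000) 151–194] developed large sample theory for semiparametric biased sampling models, including a multivariate model in which each coordinate has its own selection parameter. We ask what can be learned when only the sum of the coordinates is recorded, with additive noise. Suppose the $k$ coordinates are independent and nondegenerate, with left tails lighter than every Gaussian tail, as holds for nonnegative variables. Sample $i$ weights coordinate $j$ by $\exp(x_i\theta_jy_j)$, where the doses $x_i$ are known and distinct and the $\theta_j$ are unknown, distinct and nonzero. The noise is independent, with an arbitrary unknown law common to all samples. For every choice of doses, $2k+1$ samples determine $\theta$ and, up to translation, all $k+1$ distributions, while $2k$ samples need not. If competing models may have any finite number of coordinates, the sharp number is $2k+3$.

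With at least $2k+1$ samples of comparable sizes and $\theta$ interior to a known compact set, we construct a $\sqrt n$-consistent, asymptotically normal estimator for noise with all negative exponential moments. For bounded coordinates with variances bounded below, and noise whose characteristic function is only assumed to be bounded below near zero, the minimax risk is $n^{-1/2}$ times the exponential of a quantity of exact order $\log n/\log\log n$.

*Key words and phrases.* Chebyshev systems, deconvolution, generalized logistic regression, identifiability, minimax rates, selection bias models.

## 1. Introduction: biased sampling observed through a total

In the model of Vardi (1985) and Gill, Vardi and Wellner (1988), the $i$th of $s$ samples is drawn from a distribution proportional to $w_i\,dG$. Gilbert, Lele and Vardi (1999) let the weights depend on a parameter $\theta$, and Gilbert (2000) gave conditions for efficiency of the maximum likelihood estimator of $(\theta,G)$.

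Gilbert's leading application is the generalized logistic regression (GLR) model for the distance between an infecting virus and a vaccine strain. His Example 1.1 uses one distance, such as the mismatch over a gene. His Example 1.2 uses several distances, each with its own effect on vaccine protection. The mismatch over a gene is a sum of mismatches over its regions, so data of the first kind are often generated by a model of the second kind. Can the multivariate model be recovered from the total alone?

We study the multivariate GLR model without interactions. Let $x_1,\dots,x_s$ be known, distinct doses, with $x_s=0$. In sample $i$, a latent vector $Y\in R^k$ has distribution
$$dF_i(y)\propto \exp\{x_i(\theta_1y_1+\dots+\theta_ky_k)\}\,dG(y).\tag{1.1}$$
We observe $n_i$ independent copies of the scalar
$$Z=Y_1+\dots+Y_k+\varepsilon,\tag{1.2}$$
whose law is denoted by $P_i$. The samples are independent. In asymptotic statements, $n=\sum n_i\to\infty$ and $n_i/n\to\lambda_i>0$. We assume the following throughout.

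**(A1)** $G=G_1\times\dots\times G_k$ with each $G_j$ nondegenerate, and $\theta_1<\dots<\theta_k$ are nonzero. The transform $M_j(z)=\int e^{zy}\,dG_j(y)$ is finite at each $x_i\theta_j$.

**(A2)** $M_j(z)<\infty$ for $z\le0$, and $\log M_j(z)=o(z^2)$ as $z\to-\infty$.

**(A3)** The noise $\varepsilon$ is independent of $Y$ and has the same law $K$ in every sample.

Condition (A2) holds for every distribution on $[0,\infty)$. Nothing is assumed about $K$. The restriction on the $\theta_j$ is a convention: coordinates with a common parameter are added together, and those with parameter zero join the noise. We call the $Y_j$ *components*.

**Example 1.1** (Dose-ranging vaccine trials). Let $Y_j$ count mismatches in region $j$ of the infecting virus, and let $x_i$ be the dose in arm $i$. The noise collects neutral regions and assay error. Independence of the regions corresponds to linkage equilibrium. The question is whether the total mismatch reveals how many distinct effects the vaccine has, and how strong each is.

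**Example 1.2** (Serial passage). A large population with independent heritable traits $Y_j$ and fitness $\exp(\sum\theta_jY_j)$ follows (1.1) after $x_i$ generations of selection. Only a phenotype $Z$ is measured, and $\varepsilon$ is its environmental part.

**Example 1.3** (Case-control studies with ordered categories). Under an adjacent categories logit model, the covariate distributions within disease categories satisfy (1.1) with equally spaced doses. Then $Z$ is an error-prone measurement of total exposure from $k$ independent sources of unequal potency.

For $k=1$ this is an errors-in-variables problem. Stefanski and Carroll (1987) treated logistic regression with normal errors, and Küchenhoff (1995) studied its identifiability when the regressor is normal too. Identification with an unknown error law goes back to Reiersøl (1950) for linear regression. Schennach and Hu (2013) extended it to nonlinear regression with an additive independent disturbance in the response.

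Our main concern is $k\ge2$, where several unknown distributions must be separated using one-dimensional observations. Classical results on separating independent variables use the joint law of two or more linear forms [Kagan, Linnik and Rao (1973)]. Hyvärinen and Morioka (2016) separate sources that are exponentially tilted across samples, but they observe an invertible function of the source vector. Vandermeulen (2026) recovers low-rank measures from projections in several directions, whereas our direction is fixed. The closest work in method is that of Gassiat, Le Corff and Lehéricy (2022). They allow unknown noise, but need a multivariate observation with dependent signal blocks and independent noise blocks. We know of no earlier treatment of (1.1)–(1.2) with several components.

Section 2 determines how many samples are needed for identifiability. Section 3 constructs an equation for $\theta$ from which all $k+1$ unknown distributions have been eliminated. Estimators and rates are given in Section 4, and examples in Section 5. The proofs are collected in Section 6, and Section 7 lists open problems.

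## 2. Identifiability

A *parameter* is a list $(\theta,G_1,\dots,G_k,K)$ satisfying (A1)–(A3), with $k$ finite. A constant can be moved from one summand of (1.2) to another without changing any $P_i$. We therefore call two parameters *equivalent* if they have the same $k$ and $\theta$, and their corresponding distributions differ by translations that sum to zero.

**Theorem 2.1** (The number of samples needed). *Fix any distinct doses $x_1,\dots,x_s$ with $x_s=0$, and let $1\le k\le k'\le\infty$, with $k$ finite. The following are equivalent.*

(a) *Whenever a parameter with $k$ components and a parameter with at most $k'$ components give the same $P_1,\dots,P_s$, they are equivalent.*

(b) $s\ge\min\{k+k'+1,\ 2k+3\}$.

*If* (b) *fails, there is a counterexample to* (a) *in which the two vectors $\theta$ differ and all distributions have bounded support.*

Thus the $k$-component model is identifiable exactly when $s\ge2k+1$. Two more samples exclude every competitor with more components.

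**Remark 2.1.** If $\varepsilon,Y_1,\dots,Y_k$ are Poisson with baseline means $\beta_0,\dots,\beta_k$, then $P_i$ is Poisson with mean $\beta_0+\sum_j\beta_je^{x_i\theta_j}$. This submodel has $2k+1$ unknowns, and each sample supplies one number. Its identification is a classical moment problem for Chebyshev systems [Karlin and Studden (1966)]. Theorem 2.1 says that leaving all $k+1$ distributions unspecified costs no additional sample. The necessity of (b) is a worst-case statement, and fewer samples may suffice at particular parameters.

**Remark 2.2.** In (A2), $o(z^2)$ cannot be replaced by $O(z^2)$. An $N(0,2)$ component with parameter $\theta$ and no noise gives $P_i=N(2\theta x_i,2)$. So does an $N(0,1)$ component with parameter $2\theta$ and $N(0,1)$ noise, whatever the number of samples.

## 3. Preliminaries: eliminating the unknown distributions

### 3.1. Notation

Write $\iota=\sqrt{-1}$ and $D=d/dz$. For a distribution $H$, let $H^{[a]}$ be the distribution proportional to $e^{ay}dH(y)$. Put $m_j=M_j'/M_j$. For real $z$, $m_j(z)$ and $m_j'(z)$ are the mean and variance of $G_j^{[z]}$. Hence $m_j$ is strictly increasing. By (A2) and convexity of $\log M_j$,
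$$m_j(z)=o(|z|),\qquad z\to-\infty.\tag{3.1}$$
Define
$$\Phi_i(z)=\prod_{j=1}^k\frac{M_j(z+x_i\theta_j)}{M_j(x_i\theta_j)},\qquad \mu_i(z)=\frac{\Phi_i'(z)}{\Phi_i(z)}=\sum_{j=1}^km_j(z+x_i\theta_j).$$
Each $\Phi_i$ is holomorphic on $\operatorname{Re}z<0$ and continuous on the closure. The characteristic function of $P_i$ is $\varphi_i(t)=\varphi_K(t)\Phi_i(\iota t)$, where $\varphi_K$ is that of $K$.

Let $\mathcal R$ be the commutative ring of finite real exponential sums $E(u)=\sum_l a_le^{b_lu}$. It acts on functions defined near $-\infty$ by
$$(Ef)(z)=\sum_la_lf(z+b_l).$$
For real $a$, define two columns in $\mathcal R^s$:
$$e_a=(e^{ax_iu})_{i\le s},\qquad \dot e_a=(x_ie^{ax_iu})_{i\le s}.$$
The column $\mu=(\mu_i)_{i\le s}$ is then $\sum_je_{\theta_j}m_j$.

Take columns $c_1,\dots,c_r\in\mathcal R^s$, a column $f$ of functions and a set $S$ of $r+1$ rows. Let $[c_1,\dots,c_r\mid f]_S$ be the determinant on these rows, expanded along its last column, with each cofactor acting on the corresponding $f_i$. We use three facts.

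**(D1)** For $c\in\mathcal R^s$ and a function $g$, $[c_1,\dots,c_r\mid cg]_S=\det_S(c_1,\dots,c_r,c)\,g$. This vanishes if $c$ is one of the $c_l$.

**(D2)** If $[c_1,\dots,c_r\mid f]_S=0$ near $-\infty$ for every $S$, the same holds after further columns from $\mathcal R^s$ are inserted, provided there are enough rows. To see this, expand along an inserted column.

**(D3)** Consider a square determinant with columns $e_a$ for distinct values $a$, and $\dot e_a$ for some of the same values. It does not vanish at any real $u\ne0$. Indeed, a nontrivial combination of $N$ such functions $e^{aux}$, $xe^{aux}$ has at most $N-1$ real zeros in $x$ [Pólya and Szegő (1976), Part V, Problem 75].

Elimination by finite differences is familiar from the Darmois–Skitovich theorem. There, arbitrary increments are available. Here the design supplies only finitely many, and the resulting equations have many nonpolynomial solutions, such as periodic ones. The next lemma shows that none of these arises from two distributions satisfying (A2).

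**Lemma 3.1.** *Let $H,\tilde H$ be distributions satisfying* (A2), *possibly degenerate, with transforms $M,\tilde M$ and logarithmic derivatives $m,\tilde m$. Let $E\in\mathcal R$ have no zero in $(0,\infty)$. If $ED^r(m-\tilde m)=0$ near $-\infty$ for some integer $r\ge0$, then $\tilde H$ is a translate of $H$.*

### 3.2. An estimating function

Let $\Theta$ be a compact set of vectors with nonzero coordinates $\vartheta_1<\dots<\vartheta_k$. Choose $b>\max_i|x_i|\max_\Theta\|\vartheta\|_1$. Choose a compact interval $J$ of positive length such that $J^+=J+[-b,b]\subset(-\infty,0)$. For a column $f$ of functions on $J^+$, put
$$\Psi(\vartheta,f)=\big([e_0,e_{\vartheta_1},\dots,e_{\vartheta_k}\mid f]_S\big)_{|S|=k+2}.$$
We regard this as an element of a product of copies of $L_2(J)$, with Hilbert norm $\|\cdot\|$. It is linear in $f$. By (D1), it is unchanged when the same function is added to every $f_i$.

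**Proposition 3.1.** *Let $s\ge2k+1$ and $\theta\in\Theta$. Then $\Psi(\theta,\mu)=0$, the derivative $\dot\Psi$ of $\vartheta\mapsto\Psi(\vartheta,\mu)$ at $\theta$ is injective, and for some $c>0$,*
$$\|\Psi(\vartheta,\mu)\|\ge c|\vartheta-\theta|,\qquad\vartheta\in\Theta.\tag{3.2}$$
*Given $B,v>0$, one constant $c$ works for all $\theta\in\Theta$ and all $G_j$ supported on $[0,B]$ with variance at least $v$.*

## 4. Asymptotic behavior of estimators

### 4.1. Noise with a light left tail

Suppose that
$$\int e^{zy}\,dK(y)<\infty\quad\text{for all }z<0.\tag{4.1}$$
This covers Gaussian noise, nonnegative noise and the absence of noise. Let $\mathbb P_{ni}$ be the empirical measure of sample $i$. For $z<0$, set
$$\eta_i(z)=\frac{P_i(Ze^{zZ})}{P_i(e^{zZ})},\qquad\hat\eta_i(z)=\frac{\mathbb P_{ni}(Ze^{zZ})}{\mathbb P_{ni}(e^{zZ})}.$$
Since $\eta_i-\mu_i$ does not depend on $i$, we have $\Psi(\vartheta,\eta)=\Psi(\vartheta,\mu)$. Let $\hat\theta_n$ minimize $\|\Psi(\vartheta,\hat\eta)\|$ over $\Theta$. Like the profile likelihood for fully observed data, this requires only a $k$-dimensional search and no smoothing.

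Let $\mathbf 1_i$ be the $i$th unit column and $\dot\Psi^T$ the adjoint of $\dot\Psi$. Define
$$g_i(z,y)=\frac{(y-\eta_i(z))e^{zy}}{P_i(e^{zZ})},\qquad \psi_i(y)=(\dot\Psi^T\dot\Psi)^{-1}\dot\Psi^T\Psi\big(\theta,\mathbf 1_ig_i(\cdot,y)\big).$$

**Theorem 4.1** (Asymptotic normality). *Suppose $s\ge2k+1$, $\theta$ is interior to $\Theta$, and* (4.1) *holds. Then*
$$\hat\theta_n-\theta=-\sum_{i=1}^s\mathbb P_{ni}\psi_i+O_p(n^{-1}).$$
*Consequently $\sqrt n(\hat\theta_n-\theta)\to_dN_k(0,\Sigma)$, where $\Sigma=\sum_i\lambda_i^{-1}P_i(\psi_i\psi_i^T)$. The sample analogue of $\Sigma$ is consistent.*

### 4.2. Arbitrary noise

Without (4.1), the functions $\eta_i$ may not exist. Suppose instead that the $G_j$ are supported on a known interval $[0,B]$. Let $\hat\varphi_i$ be the empirical characteristic function of sample $i$. Choose $(\theta^*,G_1^*,\dots,G_k^*)$ to minimize
$$\sum_{i=1}^{s-1}\int_{-1}^1\big|\hat\varphi_i(t)\Phi_s^*(\iota t)-\hat\varphi_s(t)\Phi_i^*(\iota t)\big|^2dt\tag{4.2}$$
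over $\Theta$ and all $k$-tuples of distributions on $[0,B]$. Here $\Phi_i^*$ is computed from the candidate. A measurable minimizer exists by compactness and continuity. Cancelling unknown noise by cross-multiplication follows Gassiat, Le Corff and Lehéricy (2022). The polynomial extrapolation in our analysis follows them and Meister (2007).

Fix $t_0\in(0,1]$ and $0<v<B^2/12$. Let $\mathbf M$ be the class of $k$-component parameters such that

- $\theta\in\Theta$;
- each $G_j$ is supported on $[0,B]$ and has variance at least $v$;
- $|\varphi_K|\ge1/2$ on $[-t_0,t_0]$.

Every $K$ meets the last condition for some $t_0$, and the estimator uses neither $t_0$ nor $v$. Write $L_n=\log n/\log\log n$.

**Theorem 4.2** (Minimax rate). *Suppose $s\ge2k+1$ and $\Theta$ has nonempty interior. There are constants $0<c<C<\infty$ such that, for large $n$,*
$$n^{-1/2}e^{cL_n}\le\inf_{T_n}\sup_{\mathbf M}\mathbb E|T_n-\theta|\le\sup_{\mathbf M}\mathbb E|\theta^*-\theta|\le n^{-1/2}e^{CL_n},$$
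*where the infimum is over all estimators. At each parameter in $\mathbf M$, $G_j^*$ converges weakly to $G_j$ in probability, after both are centered at their means.*

Heavy-tailed noise therefore leaves the exponent $1/2$ intact, but costs more than any power of $\log n$. The lower bound holds even if $K$ is known, and for every fixed number of samples.

## 5. Examples and applications

**Example 5.1** (Example 1.1 continued). Suppose two independent sites have mismatch probabilities $1/3$ and $1/2$ under placebo. One vaccine multiplies the odds of mismatch at the first site by 4 and leaves the second alone, giving probabilities $(2/3,1/2)$. Another doubles the odds at both sites, giving $(1/2,2/3)$. The totals have the same law, so a two-arm trial cannot distinguish the vaccines. Both descriptions have $k=1$, and by Theorem 2.1 any third dose separates them. With five arms, each is also distinguished from every model with more components.

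**Example 5.2** (Examples 1.2 and 1.3 continued). For $k=1$ and $s=3$, under (4.1), the equation $\Psi(\theta,\eta)=0$ reads
$$\eta_1(z+x_2\theta)+\eta_2(z+x_3\theta)+\eta_3(z+x_1\theta)=\eta_1(z+x_3\theta)+\eta_2(z+x_1\theta)+\eta_3(z+x_2\theta).$$
Both sides contain the tilted mean of the noise at the three points $z+x_i\theta$, and that of $Y_1$ at the three points $z+(x_i+x_l)\theta$, $i<l$. For general $k$, it suffices to measure the phenotype in generations $0,1,\dots,2k$, or the total exposure in $2k+1$ ordered categories.

## 6. Proofs

Constants $c,C$ may change from line to line.

**Proof of Lemma 3.1.** Multiplying $E$ by an exponential, we may assume $E(u)=\sum_la_le^{b_lu}$ with all $a_l\neq0$ and $0=b_1>b_2>\cdots$.

*Step 1: each zero of $M$ forces an increase in $m$.* Fix $t\ne0$. For $x<0$, let $\phi(x)=M(x+\iota t)/M(x)$. If $Y,Y'$ are independent with law $H^{[x]}$, then
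$$|\phi(x)|^2=\mathbb E\cos t(Y-Y')\ge1-t^2m'(x),$$
$$|\phi'(x)|=\tfrac12\big|\mathbb E(Y-Y')(e^{\iota tY}-e^{\iota tY'})\big|\le|t|\,m'(x).$$
Suppose $M(x_0+\iota t)=0$ with $x_0<0$, and put $\Delta=m(x_0)-m(x_0-1)$. The second inequality gives $|\phi|\le|t|\Delta$ on $[x_0-1,x_0]$. Integrating the first over this interval gives $t^2\Delta^2\ge1-t^2\Delta$. Thus $\Delta\ge c(t)>0$. The same argument applies to $\tilde M$.

*Step 2: $M$ and $\tilde M$ have the same zeros.* The function $F=D^r(m-\tilde m)$ is meromorphic on $\operatorname{Re}z<0$. Its poles are the points where $M$ and $\tilde M$ vanish to different orders, and none is real. By analytic continuation, $\sum_la_lF(z+b_l)=0$ on the whole half-plane. A pole at $z$ therefore forces a pole at $z+b_l$ for some $l\ge2$.

If there were a pole, iteration would give zeros of $M\tilde M$ on one horizontal line, tending to $-\infty$ with bounded gaps. By Step 1, the nondecreasing function $m+\tilde m$ would satisfy $(m+\tilde m)(x)\le-c|x|$ near $-\infty$. This contradicts (3.1). Hence $M/\tilde M=e^\gamma$, with $\gamma$ holomorphic on $\operatorname{Re}z<0$.

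*Step 3: $\gamma$ has polynomial growth.* Map the half-plane onto the unit disc by $w=(z+1)/(z-1)$. Since $|M(z)|\le M(\operatorname{Re}z)$ and $|z|\le2/(1-|w|)$, condition (A2) gives
$$\log|M|\le C(1-|w|)^{-2}.$$
The function $\log|M|$ is subharmonic and finite at $w=0$. The mean of its absolute value on $|w|=\rho$ is therefore at most $C(1-\rho)^{-2}$. The same holds for $\tilde M$, and hence for $\operatorname{Re}\gamma$.

Schwarz's integral formula on the circle of radius $(1+|w|)/2$ now gives $|\gamma|\le C(1-|w|)^{-3}$. Because $1-|w|^2=4|\operatorname{Re}z|/|z-1|^2$, we obtain $|\gamma(z)|\le C|z|^6$ on $\operatorname{Re}z\le-1$.

*Step 4: $\gamma$ is a polynomial.* By Laplace inversion,
$$\gamma(z)/z^8=\int_0^\infty e^{zu}\omega(u)\,du,\qquad\operatorname{Re}z<-1,$$
where $\omega$ is continuous, vanishes for $u\le0$ and is $O(e^u)$. So $\gamma$ is the Laplace transform of the Schwartz distribution $\nu=\omega^{(8)}$, supported on $[0,\infty)$. The function $E\gamma$ is the transform of the product $E(u)\nu$.

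By hypothesis $D^{r+1}E\gamma=0$, so $E\gamma$ is a polynomial. Uniqueness of Laplace transforms shows that $E(u)\nu$ is supported at $0$. Since $E$ has no positive zero, $\nu$ is supported at $0$ too, and $\gamma$ is a polynomial.

On the negative axis, $\operatorname{Re}\gamma=\log M-\log\tilde M$. This is $o(z^2)$ at $-\infty$ and tends to $0$ as $z\uparrow0$, so it equals $az$ for some real $a$. Thus $M(z)=e^{az}\tilde M(z)$, which proves the lemma. □

**Proof of Theorem 2.1.** Let two parameters give the same $P_i$, and mark the second with tildes. The characteristic functions of both noises are nonzero near the origin, so
$$\Phi_i\tilde\Phi_s=\Phi_s\tilde\Phi_i\tag{6.1}$$
on a segment of the imaginary axis. By the reflection principle, (6.1) holds on $\operatorname{Re}z\le0$. Logarithmic differentiation on the negative axis gives
$$\mu-\tilde\mu=e_0f,\qquad f=\mu_s-\tilde\mu_s.\tag{6.2}$$

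*Sufficiency of $s\ge k+\tilde k+1$.* Let $A$ be the set of all values $\theta_j$ and $\tilde\theta_l$. Index the components of both parameters by $a\in A$, using a point mass at zero for a missing component. Then (6.2) becomes
$$\sum_{a\in A}e_a(m_a-\tilde m_a)=e_0f.$$
Fix $a\in A$ and a set of $|A|+1\le s$ rows. Take the bracket of both sides with the columns $e_0$ and $e_{a'}$, $a'\in A\setminus\{a\}$. By (D1), this gives $E(m_a-\tilde m_a)=0$, and by (D3), $E$ has no positive zero. By Lemma 3.1, the two components indexed by $a$ are translates of each other.

Genuine components are nondegenerate, so $\tilde k=k$ and $\tilde\theta=\theta$. After the translations are moved into the noise, $\varphi_K(t)=\varphi_{\tilde K}(t)$ whenever $\Phi_s(\iota t)\ne0$. These $t$ are dense, again by reflection. Hence $K=\tilde K$.

*Sufficiency of $s\ge2k+3$.* Fix $N=2k+3$ rows and put $\theta_0=0$. For real $a$, let
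$$E_a=\det(e_{\theta_0},\dot e_{\theta_0},\dots,e_{\theta_k},\dot e_{\theta_k},e_a).$$
The bracket with the first $2k+2$ of these columns annihilates $\mu$ and $e_0f$. By (6.2),
$$\sum_{l=1}^{\tilde k}E_{\tilde\theta_l}\tilde m_l=0.\tag{6.3}$$

To show that these terms cannot cancel, we use the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980):
$$\det(e^{ux_ia_j})_{i,j\le N}=\frac{u^{N(N-1)/2}\,V(x)V(a_1,\dots,a_N)}{1!\,2!\cdots(N-1)!}\int e^{u\operatorname{tr}(XUWU^*)}\,dU.$$
Here $V$ is the Vandermonde product, $X$ and $W$ are diagonal with entries $x_i$ and $a_j$, and $dU$ is Haar probability measure on the unitary group. Gross and Richards (1989) used this formula to study total positivity.

Apply it to the nodes $(\theta_0,\theta_0+h,\dots,\theta_k,\theta_k+h,a)$, divide by $h^{k+1}$ and let $h\to0$. Since $(e_{\theta_j+h}-e_{\theta_j})/h\to u\dot e_{\theta_j}$, we get
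$$E_a(u)=c_1\,q(a)\,u^r\int e^{uy}\,d\kappa_a(y),\qquad q(a)=\prod_{j=0}^k(a-\theta_j)^2.$$
Here $c_1\ne0$ and $r=N(N-1)/2-k-1$ do not depend on $a$, and $\kappa_a$ is a compactly supported probability measure. Compactly supported Schwartz distributions are determined by their Laplace transforms. Hence, for smooth $g$,
$$E_ag(z)=c_1q(a)D^r\int g(z+y)\,d\kappa_a(y).$$
By (6.3), the function
$$\sum_lq(\tilde\theta_l)\int\tilde m_l(z+y)\,d\kappa_{\tilde\theta_l}(y)$$
is a polynomial near $-\infty$. It is $o(|z|)$ by (3.1), so it is constant. Each $\tilde m_l$ is strictly increasing and $q\ge0$, so $q(\tilde\theta_l)=0$ for every $l$. Thus $\tilde k\le k$, and the previous case applies.

*Necessity.* We adapt a parity construction used in tomography to produce different sets with equal projections [Lorentz (1949)]. Let $r=\min\{k+k',2k+2\}$ and suppose $s\le r$. Extend the design to $r$ distinct doses. Let $H$ be any nondegenerate distribution on $[0,1]$. For $0\le j\le r$, let $H_j$ be the convolution of the distributions
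$$H^{[-\sum_{l\in S}x_l]},\qquad S\subset\{1,\dots,r\},\quad|S|=j.$$
Give $H_j$ the selection parameter $j-j_0$, with $j_0$ chosen below.

Tilting commutes with convolution. In sample $i$, the factor indexed by $S$ therefore becomes $H^{[a]}$ with
$$a=-j_0x_i+\sum_{l\in S}(x_i-x_l).$$
Adding $i$ to $S$, or removing it, leaves $a$ unchanged and reverses the parity of $|S|$. Hence the $H_j$ with $j$ even give the same $P_i$ as the $H_j$ with $j$ odd, for every $i$.

The distribution $H_{j_0}$ is the noise in its parity class, and the other class has zero noise. The numbers of components in the two classes are:

- $k$ and $k$, when $r=2k$ and $j_0=0$;
- $k$ and $k+1$, when $r=2k+1$ and $j_0=0$;
- $k$ and $k+2$, when $r=2k+2$ and $j_0=1$.

In each case the second number is at most $k'$, and the two sets of selection parameters are disjoint. □

**Proof of Proposition 3.1.** By (D1), $\Psi(\theta,\mu)=0$. Suppose $\Psi(\vartheta,\mu)=0$ for another $\vartheta\in\Theta$. The brackets are real analytic, so they vanish near $-\infty$ as well as on $J$.

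Some $\theta_j$ is not a coordinate of $\vartheta$. By (D2), insert those $e_{\theta_l}$, $l\ne j$, that are not already present. This gives at most $2k$ columns, so enough rows are available. By (D1) and (D3), $Em_j=0$ for an $E$ with no positive zero. Lemma 3.1, with $\tilde H$ the point mass at zero, makes $G_j$ degenerate. This contradicts (A1).

Next, (D1) gives $\Psi(\vartheta,\sum_je_{\vartheta_j}m_j)=0$ for all $\vartheta$ near $\theta$. Differentiating in a direction $h\in R^k$ yields
$$\dot\Psi h=-\Psi\Big(\theta,\sum_jh_j\dot e_{\theta_j}m_j'\Big).$$
Suppose this vanishes and $h_j\neq0$. Insert the columns $\dot e_{\theta_l}$, $l\ne j$, to obtain $2k$ columns. Then $h_jEm_j'=0$, where $E$ has no positive zero by (D3). Lemma 3.1 again makes $G_j$ degenerate. So $\dot\Psi$ is injective.

Finally, suppose $\|\Psi(\vartheta_n,\mu)\|/|\vartheta_n-\theta|\to0$ along a sequence in $\Theta$. By compactness and uniqueness of the zero, $\vartheta_n\to\theta$. Taylor expansion then gives $\dot\Psi h=0$ for a limit point $h$ of $(\vartheta_n-\theta)/|\vartheta_n-\theta|$, which is impossible. This proves (3.2).

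For uniformity, let the parameter vary with $n$ in the same argument. The stated class of $(\theta,G_1,\dots,G_k)$ is compact under weak convergence, and its members are nondegenerate. Along a convergent sequence, the $m_j$ and all their derivatives converge locally uniformly on $R$. The contradiction thus occurs at the limiting parameter. □

**Proof of Theorem 4.1.** The interval $J^+$ is a compact subset of $(-\infty,0)$. By (A2) and (4.1), the random function $z\mapsto e^{zZ}$ has a square-integrable norm in the Sobolev space $H^4(J^+)$ under each $P_i$. Its sample mean is therefore within $O_p(n^{-1/2})$ of its expectation in that space, and hence in $C^3(J^+)$. Expanding the logarithmic derivative gives, in $C^2(J^+)$,
$$\hat\eta_i-\eta_i=\mathbb P_{ni}\,g_i(\cdot,Z)+O_p(n^{-1})=O_p(n^{-1/2}).\tag{6.4}$$

The map $\Psi(\vartheta,f)$ and its first two derivatives in $\vartheta$ are bounded by a constant times the $C^2(J^+)$ norm of $f$. By (3.2) and the definition of $\hat\theta_n$,
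$$c|\hat\theta_n-\theta|\le\|\Psi(\hat\theta_n,\eta)\|\le2\sup_\Theta\|\Psi(\vartheta,\hat\eta-\eta)\|=O_p(n^{-1/2}).$$
Thus $\hat\theta_n$ is interior with probability tending to one. Expanding its first-order condition gives
$$\dot\Psi^T\big\{\dot\Psi(\hat\theta_n-\theta)+\Psi(\theta,\hat\eta-\eta)\big\}=O_p(n^{-1}).$$
Substitution of (6.4) proves the expansion. Since $P_i\psi_i=0$ and $P_i|\psi_i|^2<\infty$, the central limit theorem applies.

The plug-in version of $\psi_i(y)$ differs from $\psi_i(y)$ by at most $o_p(1)\sup_{z\in J^+}(1+y^2)e^{zy}$, uniformly in $y$. This envelope is square integrable, so the sample analogue of $\Sigma$ is consistent. □

**Proof of Theorem 4.2.** *Upper bound.* Put
$$\epsilon_n^2=\sum_i\int_{-1}^1|\hat\varphi_i-\varphi_i|^2\,dt.$$
Then $\mathbb E\epsilon_n\le Cn^{-1/2}$ uniformly in the parameter. The square root of (4.2) differs from its population version by at most $C\epsilon_n$, and the population version vanishes at the truth. With $R_i=\Phi_i\Phi_s^*-\Phi_s\Phi_i^*$, the bound on $\varphi_K$ gives
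$$\|R_i(\iota\,\cdot)\|_{L_2[-t_0,t_0]}\le C\epsilon_n.\tag{6.5}$$

Fix a closed disc $\mathcal D$ centered at zero, with $J^+$ and $\pm\iota$ in its interior. The function $R_i$ is a difference of Laplace transforms of two distributions on $[0,2kB]$. Its Taylor polynomial of degree $d-1$ therefore approximates it within $(C/d)^d$ on $\mathcal D$. By expansion in Legendre polynomials, any polynomial $p$ of degree less than $d$ satisfies
$$\sup_{\mathcal D}|p|\le C^d\|p(\iota\,\cdot)\|_{L_2[-t_0,t_0]}.$$
Combining these bounds with (6.5) and Cauchy's estimate,
$$\sup_{J^+}(|R_i|+|R_i'|)\le C^d(\epsilon_n+d^{-d}).$$

On $J^+$, the functions $\Phi_i,\Phi_i^*$ are uniformly bounded above and away from zero, with uniformly bounded derivatives. A bound of the same form therefore holds for
$$D\log\frac{\Phi_i\Phi_s^*}{\Phi_s\Phi_i^*}=(\mu_i-\mu_i^*)-(\mu_s-\mu_s^*).$$
Now $\Psi(\theta^*,\mu^*)=0$ by (D1), and $\Psi$ ignores a function common to all rows. The uniform version of (3.2) gives
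$$|\theta^*-\theta|\le C\|\Psi(\theta^*,\mu)\|\le C^d(\epsilon_n+d^{-d}).$$
Take $d=\lceil L_n\rceil$, so that $d^{-d}=n^{-1+o(1)}$, and take expectations.

*Consistency.* Consider any sequence of samples along which $\epsilon_n\to0$ and $\theta^*\to\theta$. By (6.5), every weak limit point of the fitted components satisfies (6.1). The first case in the proof of Theorem 2.1 allows degenerate components, and shows that each limit of $G_j^*$ is a translate of $G_j$. Compactness gives the assertion.

*Lower bound.* We construct two parameters whose values of $\theta_1$ differ by much more than $n^{-1/2}$, but which cannot be distinguished reliably.

Let $T=4t_0$ and $\kappa_0(y)=(1-\cos y)/(\pi y^2)$. Let $K$ have density $\frac T2\{\kappa_0(Ty)+\kappa_0(Ty-\pi)\}$. This density is at least $c/(1+y^2)$, and
$$\varphi_K(t)=(1-|t|/T)_+\,(1+e^{\iota\pi t/T})/2.$$
In particular, $|\varphi_K|\ge1/2$ on $[-t_0,t_0]$. Take $\theta$ interior to $\Theta$ and every $G_j$ uniform on $[0,B]$.

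Because $\theta_1\ne0$, the segments $x_i\theta_1+\iota[-T,T]$ are disjoint. Enclose them in the interiors of disjoint closed rectangles $Q_i$, and enclose these in disjoint bounded open rectangles $O_i$. Take all rectangles symmetric about the real axis.

Let $\sigma$ be the density of a sum of $d+1$ independent uniform variables on $[0,h]$, where $h=B/(d+1)$. Then $\|\sigma^{(r)}\|_\infty\le(2/h)^r/h$ for $r\le d$. Its transform
$$U_d(z)=\{(e^{hz}-1)/(hz)\}^{d+1}$$
converges locally uniformly to $e^{Bz/2}$. For large $d$, the function $f_d$ defined on $O_i$ by $x_iM_1'/U_d$ is thus holomorphic and bounded on $\bigcup O_i$, uniformly in $d$.

We use the Bernstein–Walsh theorem [Ransford (1995), Theorem 6.3.1] in the following form. Let $Q$ be compact with connected complement, and let $O\supset Q$ be open. There are $C,\alpha>0$ such that every bounded holomorphic $f$ on $O$ is within $Ce^{-\alpha d}\sup_O|f|$, uniformly on $Q$, of a polynomial of degree at most $d$. Uniformity of $C$ in $f$ follows from the uniform boundedness principle.

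Let $p$ be such an approximation to $f_d$ on $\bigcup Q_i$. By symmetry, we may take its coefficients real. They are at most $C^d$ in absolute value, since $p$ is uniformly bounded on $Q_1$. The function $a=p(-D)\sigma$ is supported on $[0,B]$ and has transform $A=pU_d$. We have
$$\|a\|_\infty\le(Cd)^{d+1},\qquad\sup_{Q_i}|A-x_iM_1'|\le Ce^{-\alpha d}.\tag{6.6}$$

Set $d=\lfloor L_n/4\rfloor$ and $\delta=c_0n^{-1/2}e^{\alpha d}$, where $c_0>0$ is small. Define a second parameter by changing $\theta_1$ to $\theta_1+\delta$ and giving the first component a density proportional to $B^{-1}-\delta a$ on $[0,B]$. Since $\delta\|a\|_\infty\le n^{-1/4+o(1)}$, this parameter belongs to $\mathbf M$ for large $n$.

By (6.6), $A$ is uniformly bounded on each $Q_i$. On a fixed neighborhood of $\iota[-T,T]$, Taylor expansion therefore gives
$$(M_1-\delta A)(z+x_i\theta_1+x_i\delta)-M_1(z+x_i\theta_1)=\delta\,(x_iM_1'-A)(z+x_i\theta_1)+O(\delta^2).$$
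The right side is $O(c_0n^{-1/2})$. Normalize by the values at $z=0$ and apply Cauchy's estimate. It follows that $\tilde\Phi_i-\Phi_i$ and its derivative are $O(c_0n^{-1/2})$ on $\iota[-T,T]$.

The density $p_i$ of $P_i$ is at least $c/(1+y^2)$. The function $\varphi_K$ is Lipschitz and vanishes outside $[-T,T]$. By Plancherel's theorem,
$$\chi^2(\tilde P_i,P_i)\le C\int(1+y^2)(\tilde p_i-p_i)^2dy\le C\|\tilde\varphi_i-\varphi_i\|^2_{H^1(R)}\le Cc_0^2/n.$$
The chi-squared divergence between the laws of the full data is thus at most $e^{Cc_0^2}-1$. For small $c_0$, their total variation distance is at most $1/2$. Every estimator then has expected error at least $\delta/8$ at one of the two parameters. Since $\delta/8\ge n^{-1/2}e^{\alpha L_n/5}$ for large $n$, the proof is complete. □

## 7. Discussion and further problems

Under independence and (A2), additional doses can replace the separate measurement of the coordinates in a multivariate GLR model. Each distinct selection parameter costs two samples. The results concern fixed $k$ and fixed doses. The constants may be large when two of the $\theta_j$ are close or a component is nearly Gaussian, and we have not examined finite-sample performance.

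**Problem 7.1** (Efficiency). We do not claim that $\hat\theta_n$ is efficient. Under (4.1), does an optimal weighting of the equations $\Psi(\theta,\eta)=0$ attain the semiparametric information bound?

**Problem 7.2** (Rates for the components). Theorem 4.2 gives only consistency for the $G_j$. The parameter $\theta$ is determined stably by $\mu$ on a bounded interval, whereas Lemma 3.1 uses behavior at $-\infty$ to recover the distributions. A quantitative form of that lemma would give rates.

**Problem 7.3** (Interactions). The full multivariate GLR model allows terms such as $y_1y_2$ in the exponent. These destroy the factorization of $\Phi_i$. We do not know whether finitely many doses can identify an interaction from the total.
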